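# In Finite Simple Communication Games, Which Receivers Never Lose from Public Information?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a finite decision problem and $k\ge2$ messages that do not enter the receiver's payoff. Select her best equilibrium, with off-path beliefs unrestricted, and count only those actions that are, up to duplicates, uniquely optimal at some belief. Every public experiment weakly benefits her, at every prior and against every sender, if and only if

i. at most one action is suboptimal in more than one state, or

ii. all such actions are suboptimal in the same two states and no others, or

iii. $k=2$ and there are at most two actions.

In every other case we construct a sender, whose messages may be costly, and a binary experiment that strictly hurts her.

*Keywords:* Costly Signaling, Cheap Talk, Value of Information

*JEL Classifications:* C72; D82; D83

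## 1 Introduction

> Where ignorance is bliss, 'tis folly to be wise.
>
> Thomas Gray, *Ode on a Distant Prospect of Eton College*

A receiver is about to hear from a sender who knows the state. Before he speaks, both observe the outcome of an experiment. The news improves her decision, but it also changes what he can credibly tell her. She is protected against every experiment at every prior exactly when her best equilibrium payoff is convex in the prior.

Whitmeyer (2020) [11] studies this question in finite *simple* games, in which the message does not enter the receiver's payoff. He proves convexity when there are two states. He also proves it when there are two actions and, in addition, at most three states, at most two messages, or costless messages. His counterexamples show that these numbers cannot be raised in general. They do not tell us whether a given receiver outside these cases is at risk.

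We settle this for every finite decision problem and every number $k\ge2$ of messages. Call an action *essential* if it is, up to duplicates, uniquely optimal at some belief. Call it *compound* if it is essential and is suboptimal in at least two states. In simple games, the receiver's best equilibrium payoff is convex for every sender utility if and only if one of the following holds:

* **(I)** There is at most one compound action.
* **(II)** There is a pair of states outside of which every compound action is optimal.
* **(III)** $k=2$ and there are at most two essential actions.

Conditions (I) and (II) put no bound on the numbers of states, actions or messages. Suppose, for instance, that a buyer must choose one of $n\ge2$ suppliers. Exactly one is defective, and the sound ones are equally good. She may instead produce in-house, for an arbitrary state-dependent payoff no higher than that from a sound supplier. Only in-house production can be compound, so (I) holds. With two essential actions, (I) replaces the bound of three states by the requirement that one of the two be suboptimal in just one state.

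The converse applies to each decision problem separately. Whenever (I)–(III) all fail, some sender makes a binary experiment strictly harmful at a full-support prior. Three messages always suffice for this, and two suffice if there are at least three essential actions. If there are at least three states and three essential actions, and each state has a unique optimal action, the sender can be chosen to engage in cheap talk.

Both directions rest on one criterion. A sender's strategy splits the prior into parts, one for each message. The splitting is *useful* if it improves the receiver's decision. It is *fragile* if some small reweighting of the possible states cannot be absorbed by the parts without changing their supports or their optimal actions. We show that information can hurt, for some sender, exactly when some splitting into at most $k$ parts is both useful and fragile. We then determine when such a splitting exists.

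Section 2 sets up the model. Section 3 proves sufficiency (Theorem 3.1), Section 4 proves necessity (Theorem 4.1), and Section 5 concludes. The longer proofs are in Appendix A.

### 1.1 Related Work

The closest paper is Whitmeyer (2020) [11], whose Theorem 3.1 we extend. Our Lemma 3.2 builds on his method of keeping the original equilibrium where it survives and using the no-communication payoff elsewhere. Whitmeyer (2019) [10] obtains convexity in simple two-action games when the receiver can commit to garble the message. She has no such power here.

For a single decision maker, information never hurts (Blackwell 1953) [2]. Chen (2012) [3] shows that better public news can hurt the receiver of cheap talk. Jain and Roy (2026) [6] design public information about the conflict of interest in the uniform-quadratic model. Koessler, Laclau and Tomala (2025) [7] characterize interim equilibrium payoffs of signaling games through distributions of beliefs.

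Several of our tools are borrowed. The duality between payoffs and beliefs is developed by de Lara and Gossner (2020) [4]. Extreme points of best-response regions are used by Lipnowski and Mathevet (2017) [8]. Our harmful senders are built from strategically zero-sum games (Moulin and Vial 1978) [9]. In one case we add a rank-one perturbation and view its equilibria as those of a one-parameter family of zero-sum games, as in Adsul et al. (2021) [1].

Finally, (I) and (II) have a known geometric counterpart. Nill and Padrol (2015, Theorem B) [12] classify the $d$-polytopes in which any $d-1$ vertices share a facet; see also Herrmann and Joswig (2010) [5]. Apart from simplices, these are iterated pyramids over prisms over simplices or over polygons. The same two families appear here as the region under the graph of the receiver's minimal regret, and we claim no novelty for that list of polytopes. We argue directly because we must control the number of messages.

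## 2 The Model

There are finite sets of states $\Theta$, actions $A$ and messages $M$, with $|\Theta|=n$ and $|M|=k\ge2$. The sender's utility is $u_S:M\times A\times\Theta\to\mathbb R$. The game is simple throughout, so the receiver's utility is $u_R:A\times\Theta\to\mathbb R$. It is *cheap talk* if $u_S$ does not depend on the message.

**Stage 1 (Public Experiment).** The players share a prior and observe the outcome of an experiment about the state.

**Stage 2 (Communication).** The resulting posterior $\mu$ is their new common prior. The sender sees the state and chooses a message. The receiver sees the message and chooses an action.

It is convenient to work with regrets and unnormalized beliefs. For $x\in\mathbb R^\Theta_+$, put
$$r_a(\theta)=\max_b u_R(b,\theta)-u_R(a,\theta),\qquad \ell(x)=\min_a r_a\cdot x,\qquad B(x)=\arg\min_a r_a\cdot x .$$
We write $r_\rho$ for the regret vector of a mixed action $\rho$, and say that $a$ is *wrong* in $\theta$ if $r_a(\theta)>0$. The function $\ell$ is concave and positively homogeneous, and it vanishes at each unit vector $e_\theta$. For $T\subseteq\Theta$, let $\mathbb R^T$ denote the vectors supported in $T$.

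A *splitting* of $x$ is a finite list of vectors $y_m\ge0$, its *parts*, with sum $x$. Its *loss* is $\sum_m\ell(y_m)$. A perfect Bayesian equilibrium at $x$ is a splitting $(y_m)_{m\in M}$ together with mixed actions $(\rho_m)_{m\in M}$ such that:

* $\rho_m$ is optimal at $y_m$ if $y_m\ne0$, and is optimal at some belief in $\Delta(\Theta)$ otherwise;
* $y_m(\theta)>0$ only if $m$ maximizes $u_S(m',\rho_{m'},\theta)$ over $m'$.

Off-path beliefs are thus unrestricted. The set of equilibria is nonempty and compact. Let $L(x)$ be the least equilibrium loss, and note that $L\le\ell$. The receiver's best equilibrium payoff is
$$V(\mu)=\sum_\theta\mu(\theta)\max_a u_R(a,\theta)-L(\mu).$$
Every experiment weakly benefits her at every prior if and only if $V$ is convex, that is, $L$ is concave.

**Definition 2.1.** An action is *essential* if, at some belief, it and its payoff-identical copies are the only optimal actions. It is *compound* if it is essential and wrong in at least two states. Copies are counted once.

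Inessential actions and copies remain available in the game, but deleting them does not change $\ell$. For $y\ge0$, define
$$F(y)=\{x\ge0:\operatorname{supp}x\subseteq\operatorname{supp}y,\ B(y)\subseteq B(x)\},$$
$$D(y)=\{d\in\mathbb R^{\operatorname{supp}y}: r_a\cdot d=r_b\cdot d\text{ for all }a,b\in B(y)\}.$$

**Definition 2.2.** A splitting $(y_m)$ of $x$ is *useful* if $\sum_m\ell(y_m)<\ell(x)$, or equivalently if no action is optimal at all its parts. It is *fragile* if $\sum_mD(y_m)\ne\mathbb R^{\operatorname{supp}x}$.

We use four standard polyhedral facts. Let $C_a=\{x\ge0:a\in B(x)\}$, and call $q\ge0$ a *vertex* if $\dim D(q)=1$.

**(G1)** For each $a\in B(y)$, the smallest face of $C_a$ containing $y$ is $F(y)$, and its span is $D(y)$. Also, $d\in D(y)$ exactly when $\ell$ is affine on some segment $[y-\varepsilon d,y+\varepsilon d]\subseteq\mathbb R^\Theta_+$ with $\varepsilon>0$. Hence usefulness and fragility depend only on $\ell$.

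**(G2)** There are finitely many vertices up to scale, and each $y$ is a sum of vertices in $F(y)$.

**(G3)** If $a\in B(y)$ is essential and $S\supseteq D(y)$ is a proper subspace of $\mathbb R^\Theta$, then some vertex $q\in C_a\setminus S$ satisfies $D(y+q)=D(y)+\mathbb Rq$. Indeed, $C_a$ is full-dimensional, so its faces that cover $F(y)$ span $\mathbb R^\Theta$.

**(G4)** By separation,
$$P:=\{c:c\cdot x\ge\ell(x)\text{ for all }x\ge0\}=\operatorname{conv}\{r_a\}+\mathbb R^\Theta_+ .$$
For $c\in P$, let $F_c$ be the convex cone $\{x\ge0:c\cdot x=\ell(x)\}$. If $y\in F_c$ and $r_\rho\le c$, then $\rho$ is optimal at $y$ and $r_\rho=c$ on $\operatorname{supp}y$. Consequently $F(y)\subseteq F_c$. Each $F(y)$ equals some $F_c$: average $r_a$ over $a\in B(y)$ and add $1$ outside $\operatorname{supp}y$.

## 3 When Public Information Cannot Hurt

**Theorem 3.1.** *In a finite simple game satisfying (I), (II) or (III), the receiver's payoff $V$ is convex, whatever the sender's utility.*

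The first step shows that only a useful fragile splitting can cause trouble.

**Lemma 3.2.** *If no splitting with at most $k$ parts is both useful and fragile, then $V$ is convex for every $u_S$.*

*Proof.* Fix a prior $x^0$ with support $T$. Every posterior lies in $\mathbb R^T_+$. It therefore suffices to find $\lambda$ with $L(x)\le\lambda\cdot x$ on $\mathbb R^T_+$ and equality at $x^0$. If $L(x^0)=\ell(x^0)$, take $\lambda=r_a$ for some $a\in B(x^0)$.

Otherwise let $(x_m,\rho_m)_m$ be a best equilibrium at $x^0$. On the closed cone $K=\sum_mF(x_m)\subseteq\mathbb R^T_+$, define
$$W(x)=\min\Big\{\sum_m\ell(y_m):y_m\in F(x_m),\ \sum_my_m=x\Big\}.$$
This is the value of a linear program, so it is convex, continuous and homogeneous. Every feasible splitting forms an equilibrium with the same responses $\rho_m$. Thus $L\le W$ on $K$, with equality at $x^0$.

We claim that if $x\in K$ has support $T$ and $W(x)<\ell(x)$, then $W$ is defined and linear on a neighborhood of $x$ in $\mathbb R^T$. A minimizing splitting $(y_m)$ is useful, so $\sum_mD(y_m)=\mathbb R^T$. Choose linear maps $d\mapsto d_m\in D(y_m)$ with $\sum_md_m=d$, and choose $a_m\in B(y_m)$. For small $d$ we have $y_m+d_m\in F(y_m)\subseteq F(x_m)$, and so
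$$W(x+d)\le W(x)+\sum_m r_{a_m}\cdot d_m .$$
Applying this to $d$ and $-d$ and using convexity gives equality. This proves the claim.

Let $\lambda$ represent $W$ near $x^0$, and take $x\in\mathbb R^T_+$. If $\ell(x)\le\lambda\cdot x$, we are done because $L\le\ell$. Otherwise concavity gives $\lambda\cdot x^t<\ell(x^t)$ at every point $x^t=(1-t)x^0+tx$, $t\in[0,1]$.

Let $[0,t^*]$ be the largest initial interval on which $x^t\in K$ and $W(x^t)=\lambda\cdot x^t$. It is closed and $t^*>0$. If $t^*<1$, the claim applies at $x^{t^*}$ and extends the interval. Hence $t^*=1$, and $L(x)\le W(x)=\lambda\cdot x$. ∎

Next we put useful fragile splittings into a normal form, which is also needed in Section 4.

**Lemma 3.3.** *If there is a useful fragile splitting with at most $k$ parts, then there is one, $(x_m)$, with at most $k$ parts, all nonzero, such that:*

1. *$x^*=\sum_mx_m$ is strictly positive;*
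2. *$\sum_mD(x_m)$ is a hyperplane;*
3. *some $\lambda\in\mathbb R^\Theta$ satisfies $\lambda\cdot y=\ell(y)$ on every $F(x_m)$.*

*Proof.* See Appendix A.1. ∎

**Lemma 3.4.** *Under (I) or (II), no splitting is both useful and fragile. With at most two essential actions, no two-part splitting is both useful and fragile.*

*Proof.* For the second statement, keep only the essential actions. Each part of a useful two-part splitting then has a single optimal action, so $D(y_m)=\mathbb R^{\operatorname{supp}y_m}$ for both parts. The first statement is proved in Appendix A.2. ∎

Lemmas 3.2 and 3.4 prove Theorem 3.1.

These results contain Theorem 3.1 of [11]. Two states give (II), two actions and three states give (I), and two actions and two messages give (III). In cheap talk with $|A|=2$, a useful equilibrium has, for each action, a message answered by that action for sure. Merge every other part into one of these two, choosing an action that was already played in response to it. This preserves the equilibrium and its loss. The proof of Lemma 3.2 then involves only splittings with at most two nonzero parts.

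## 4 When Public Information Can Hurt

Say that *information can hurt* against $u_S$ if some binary experiment, with full-support prior and posteriors, strictly lowers the expectation of $V$.

**Theorem 4.1.** *Fix a finite decision problem $u_R:A\times\Theta\to\mathbb R$ and $k\ge2$ messages.*

1. *If (I), (II) and (III) all fail, then information can hurt against some $u_S$.*
2. *If there are at least three states and at least three essential actions, and each state has a unique optimal action, then information can hurt against some cheap talk $u_S$.*

We begin with the converse of Lemma 3.2.

**Lemma 4.2.** *If some splitting with at most $k$ parts is useful and fragile, then information can hurt against some $u_S$.*

*Proof.* The full proof is in Appendix A.3. We take a sender who enjoys the receiver's regret and pays message costs that confine each posterior to a prescribed face. In one case this gives $L$ a convex kink across the hyperplane of Lemma 3.3. In the other, a small perturbation of his utility makes $L$ jump there. ∎

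It remains to find such a splitting.

**Lemma 4.3.** *If (I) and (II) fail, there are a vertex $p$ and distinct states $i,j\in\operatorname{supp}p$ such that every essential action optimal at $p$ is wrong in some state outside $\{i,j\}$.*

*Proof.* See Appendix A.4. ∎

**Lemma 4.4.** *Suppose that (I) and (II) fail. If there are exactly two essential actions, there is a useful fragile splitting with three parts. If there are more, there is one with two parts.*

*Proof.* Suppose that $a$ and $b$ are the only essential actions. Both are compound, and they are wrong on disjoint sets of states. Let $a$ be wrong in $i\ne i'$ and $b$ in $j\ne j'$. The three vertices
$$\frac{e_i}{r_a(i)}+\frac{e_j}{r_b(j)},\qquad e_{i'},\qquad e_{j'}$$
have no common optimal action, and they span only three of the four dimensions of their joint support. The second statement is derived from Lemma 4.3 in Appendix A.5. ∎

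Lemmas 4.2 and 4.4 prove the first part of Theorem 4.1. The second part has a direct construction.

**Lemma 4.5.** *Under the hypotheses of Theorem 4.1(2), there are a cheap talk sender, distinct states $i,j,\theta$, an action $b$, a vector $p\ge0$ with support $\{i,j\}$, and $\kappa>0$ such that, for all strictly positive $x$ near $e_\theta$,*
$$L(x)=r_b\cdot x-\kappa\min\Big\{\frac{x(i)}{p(i)},\frac{x(j)}{p(j)}\Big\}.$$

*Proof.* See Appendix A.6. ∎

This function is not concave where the two ratios are equal, which completes the proof of Theorem 4.1.

For an illustration, take the three-state counterexample in [11, Lemma 4.3]. Its regret vectors are $(1,0,0)$, $(\frac{11}{24},\frac{11}{24},1)$ and $(0,1,1)$, and (I)–(III) all fail. Raising a single payoff turns the last vector into $(0,1,0)$. Condition (I) then holds, and no sender can make information harmful.

## 5 Conclusion

In finite simple games under receiver-optimal equilibrium selection, (I)–(III) identify exactly the receivers who never lose from public information, whoever the sender is. The answer depends only on the states in which each essential action is wrong, and it is the same for all $k\ge3$.

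With at least three states and three essential actions, the positive cases all involve ties for the optimal action in some state. When such ties are present, we have not classified the receivers who are safe against cheap talk senders alone. Nor have we treated games in which the message enters the receiver's payoff.

## References

[1] B. Adsul, J. Garg, R. Mehta, M. Sohoni and B. von Stengel. Fast algorithms for rank-1 bimatrix games. *Operations Research* 69, 2021.

[2] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24, 1953.

[3] Y. Chen. Value of public information in sender–receiver games. *Economics Letters* 114, 2012.

[4] M. de Lara and O. Gossner. Payoffs-beliefs duality and the value of information. *SIAM Journal on Optimization* 30, 2020.

[5] S. Herrmann and M. Joswig. Totally splittable polytopes. *Discrete & Computational Geometry* 44, 2010.

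[6] V. Jain and J. Roy. Designing public information for strategic advice. arXiv:2611.07744, 2026.

[7] F. Koessler, M. Laclau and T. Tomala. A belief-based approach to signaling. Working paper, 2025.

[8] E. Lipnowski and L. Mathevet. Simplifying Bayesian persuasion. Working paper, 2017.

[9] H. Moulin and J.-P. Vial. Strategically zero-sum games. *International Journal of Game Theory* 7, 1978.

[10] M. Whitmeyer. Bayesian elicitation. arXiv:1902.00976, 2019.

[11] M. Whitmeyer. In simple communication games, when does ex ante fact-finding benefit the receiver? arXiv:2001.09387, 2020.

[12] B. Nill and A. Padrol. The degree of point configurations: Ehrhart theory, Tverberg points and almost neighborly polytopes. *European Journal of Combinatorics* 50, 2015.

## A Proofs

Appendices A.2, A.4 and A.5 concern only $\ell$. There we delete copies and inessential actions, so that no regret vector is weakly below another.

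### A.1 Lemma 3.3 Proof

Start from a useful fragile splitting $(y_m)$ of $x$. Among the splittings of $x$ with $x_m\in F(y_m)$, choose one of least loss and discard its zero parts. It is useful, and it is fragile because $D(x_m)\subseteq D(y_m)$.

Choose $a_m\in B(x_m)$. If vectors $d_m\in D(x_m)$ sum to zero, both splittings $(x_m\pm\varepsilon d_m)$ are feasible for small $\varepsilon$. Minimality gives $\sum_mr_{a_m}\cdot d_m=0$. Hence
$$\lambda\Big(\sum_md_m\Big)=\sum_mr_{a_m}\cdot d_m$$
is a well-defined linear function on $S=\sum_mD(x_m)$, and it agrees with $\ell$ on every $F(x_m)$.

Let $T=\operatorname{supp}x$. If $T\ne\Theta$, apply (G3) to $x_1$ and the subspace $\mathbb R^T$. If $T=\Theta$ and $\dim S<n-1$, apply it to $x_1$ and $S$. In either case we obtain $q\notin S$, and we replace $x_1$ by $x_1+q$.

The splitting stays useful, since $B(x_1+q)=B(x_1)\cap B(q)$. It stays fragile, since $\dim S$ rises by exactly one and, in the first case, the support also grows. Setting $\lambda(q)=\ell(q)$ preserves the agreement of $\lambda$ with $\ell$. Repeat until $T=\Theta$ and $\dim S=n-1$, and then extend $\lambda$ to $\mathbb R^\Theta$. ∎

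### A.2 Lemma 3.4 Proof

If $\ell\equiv0$, no splitting is useful. So assume that every $r_a$ is nonzero.

We first describe the vertices. At most one action is wrong in $\theta$ alone. If there is one, write its regret vector as $e_\theta/\beta(\theta)$; otherwise put $\beta(\theta)=0$.

Each compound action $a$ is uniquely optimal at some strictly positive $x$ with $r_a\cdot x=1$. This $x$ exceeds $\beta$ in every coordinate, so $r_a\cdot\beta<1$. Put
$$s_a=\frac{r_a}{1-r_a\cdot\beta},\qquad Z=\{z\ge0:s_a\cdot z\ge1\text{ for all compound }a\}.$$
Then $\{x\ge0:\ell(x)\ge1\}=\beta+Z$. Each inequality $s_a\cdot z\ge1$ defines its own facet of $Z$, since it alone binds at the point $x-\beta$ just described.

A vertex $q$ with $\ell(q)=0$ has $D(q)=\mathbb R^{\operatorname{supp}q}$, so it is a multiple of a unit vector. A point $p$ with $\ell(p)=1$ is extreme in $\beta+Z$ exactly when no nonzero $d\in D(p)$ has $r_a\cdot d=0$ for $a\in B(p)$, that is, when $\dim D(p)=1$. Up to scale, the vertices are therefore the unit vectors and the points $\beta+z$ with $z$ extreme in $Z$.

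By Lemma 3.3, it suffices to show that a useful splitting of a strictly positive vector is not fragile. Use (G2) to break its parts into vertices, and let $Q$ be the set of these vertices. They have no common optimal action, and it suffices to show that they span $\mathbb R^\Theta$.

Write $q=\ell(q)\beta+z_q$ for $q\in Q$. For every $\theta$, some $q\in Q$ has $z_q(\theta)>0$. If $\beta(\theta)=0$, this follows from full support. If $\beta(\theta)>0$, it follows because the action wrong in $\theta$ alone is not optimal throughout $Q$.

**Case 1: (I) holds.** Each extreme point of $Z$ has at most one positive coordinate. So, for each $\theta$, the set $Q$ contains a multiple of $e_\theta+\tau(\theta)\beta$ with $\tau(\theta)\ge0$. These $n$ vectors have determinant $1+\tau\cdot\beta>0$.

**Case 2: (II) holds for the pair $\{i,j\}$, and there is a compound action.** The extreme points of $Z$ lie in $\mathbb R^{\{i,j\}}$, so $Q$ contains a multiple of $e_\theta$ for every $\theta\ne i,j$.

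Suppose that $Q$ does not span. Then the restrictions of its members to $\{i,j\}$ are all multiples of one vector $d$, with $d(i),d(j)>0$. In particular, $Q$ contains no multiple of $e_i$ or $e_j$.

Let $a$ minimize $r_a\cdot d$ among compound actions. It is optimal at $e_\theta$ for $\theta\ne i,j$. It is also optimal at the other members of $Q$, because some compound inequality binds at each extreme point of $Z$. This contradicts usefulness. ∎

### A.3 Lemma 4.2 Proof

Take $(x_m)$, $x^*$ and $\lambda$ from Lemma 3.3. Make any surplus messages strictly dominated for every type, and ignore them.

Write $H=\sum_mD(x_m)=\{d:h\cdot d=0\}$. Since $h\cdot x^*=0$, the vector $h$ has entries of both signs. Fix a state $i$ and scale $h$ so that $h(i)=1$. Label the parts so that $x_1(i)>0$. Note that $\sum_mF(x_m)$ contains a neighborhood of $x^*$ in $H$.

**The costs.** For $m\ge2$, choose $c_m\in P$ with $F_{c_m}=F(x_m)$. Choose $\tilde c\in P$ with $F_{\tilde c}=F(x_1)$, and put $g=\tilde c-\lambda$. Both $g$ and $h$ vanish on $F(x_1)$. Usefulness gives
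$$g\cdot x^*\ge\ell(x^*)-\lambda\cdot x^*>0.$$
Consider the planar polyhedron
$$N=\{(s,t):\lambda+sh+tg\in P\}.$$
By (G2), it is defined by the inequalities
$$s\,(h\cdot q)+t\,(g\cdot q)\ge\ell(q)-\lambda\cdot q\qquad\text{for all vertices }q.$$
The point $(0,1)$ is interior to $N$: the inequalities for $q\in F(x_1)$ read $0\ge0$, and the others are strict there.

Evaluating at $x^*$ shows that $t$ has a positive minimum $\bar t$ on $N$. The minimizers form a point or a bounded segment, because $P\subseteq\mathbb R^\Theta_+$ and $h$ has both signs. Let $(\bar s,\bar t)$ be the midpoint of this set, and put
$$\lambda'=\lambda+\bar sh,\qquad c_1=\lambda'+\bar tg\in P .$$
Then $F_{c_1}\supseteq F(x_1)$.

Call a splitting *admissible* if $y_m\in F_{c_m}$ for all $m$. An admissible splitting of $x$ satisfies
$$h\cdot y_1=h\cdot x,\qquad \sum_m\ell(y_m)=\lambda'\cdot x+\bar t\,g\cdot y_1. \tag{A1}$$

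**Claim A.1.** *If $y\in F_{c_1}$ and $x-y\in H$ is close enough to $x^*$, then $x$ has an admissible splitting with $g\cdot y_1=g\cdot y$.*

*Proof.* Split $x-y$ among the cones $F(x_m)$, and add $y$ to the first part. ∎

By (G2) and (G4), $F_{c_1}$ is generated by the vertices whose inequalities bind at $(\bar s,\bar t)$. Hence
$$\Gamma=\{(h\cdot y,\ g\cdot y):y\in F_{c_1}\}$$
is the cone of inward normals to $N$ at that point.

**The sender.** For $\delta\ge0$, define
$$u_S(m,a,\theta)=r_a(\theta)-c_m(\theta)+\mathbf 1_{\{m=1\}}\,\delta\,\big(c_1(i)-r_a(i)\big)\,g(\theta).$$
Choose $\rho_m$ with $r_{\rho_m}\le c_m$. By (G4), $\rho_m$ is optimal at $x_m$ and $r_{\rho_m}=c_m$ on $\operatorname{supp}x_m$. In particular, the term in $\delta$ has expectation zero under $\rho_1$. Each type then gets zero from the messages he uses and at most zero from the others. So $(x_m,\rho_m)_m$ is an equilibrium, and for every $\delta$,
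$$L(x^*)\le\lambda'\cdot x^*. \tag{A2}$$

**Claim A.2.** *Suppose that, in an equilibrium $(y_m,\rho_m)_m$ at $x$, the vector of the types' payoffs from message $m$ is $r_{\rho_m}-\hat c_m$. Let $\pi$ be the coordinatewise maximum of these vectors. Then $\pi+\hat c_m\in P$ and $y_m\in F_{\pi+\hat c_m}$. Moreover, $(y_m)$ maximizes $\sum_m(\ell(y_m)-\hat c_m\cdot y_m)$ over the splittings of $x$.*

*Proof.* We have $\pi+\hat c_m\ge r_{\rho_m}$, with equality on $\operatorname{supp}y_m$, and $r_{\rho_m}\cdot y_m=\ell(y_m)$. This gives the first two assertions. They show that the objective is at most $\pi\cdot x$, with equality at $(y_m)$. ∎

Write $x^\xi=x^*+\xi e_i$ and $\psi_m(y)=c_m\cdot y-\ell(y)\ge0$.

**Case 1: $t$ has a unique minimizer on $N$.** Since $N$ has interior points, there are $\alpha>\alpha'$ with
$$\Gamma=\{(\xi,\eta):\eta\ge\max(\alpha\xi,\alpha'\xi)\}.$$
Take $\delta=0$. For small $\xi$ of either sign, there is $y\in F_{c_1}$ with $h\cdot y=\xi$ and $\|y\|=O(|\xi|)$. By Claim A.1, $x^\xi$ has an admissible splitting.

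By Claim A.2, every equilibrium at $x^\xi$ minimizes $\sum_m\psi_m(y_m)$, and so is admissible. Now (A1) gives
$$L(x^\xi)\ge\lambda'\cdot x^\xi+\bar t\max(\alpha\xi,\alpha'\xi).$$
Together with (A2), this yields $L(x^\xi)+L(x^{-\xi})>2L(x^*)$ for small $\xi>0$.

**Case 2: the minimizers form a nondegenerate segment.** Now $\Gamma=\{0\}\times\mathbb R_+$, so every $F_{c_m}$ lies in $H$. By Claim A.1, $x^*$ has an admissible splitting $(\hat y_m)$ with $\gamma:=g\cdot\hat y_1>0$. We show that, for some $\delta>0$,
$$L(x^\xi)\ge\lambda'\cdot x^*+\bar t\gamma/2\qquad\text{for all }0<\xi\le\delta^2. \tag{A3}$$

Suppose not. Then there are $\delta_\nu\downarrow0$, numbers $0<\xi_\nu\le\delta_\nu^2$, and equilibria $(y^\nu_m,\rho^\nu_m)_m$ at $x^{\xi_\nu}$ with losses below this bound. Put
$$\tau_\nu=\delta_\nu\big(c_1(i)-r_{\rho_1^\nu}(i)\big)=O(\delta_\nu).$$
Claim A.2 applies with $\hat c^\nu_1=c_1-\tau_\nu g$ and $\hat c^\nu_m=c_m$ for $m\ge2$, and gives bounded vectors $\pi^\nu$. Pass to a subsequence along which $\pi^\nu\to\pi$, $y^\nu_m\to y_m$, and each cone $F(y^\nu_m)$ is independent of $\nu$.

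By (G4), $y_m^\nu\in F_{\pi^{\nu'}+\hat c_m^{\nu'}}$ for all $\nu$ and $\nu'$. Let $\nu'\to\infty$ and sum over $m$ to obtain
$$\pi\cdot x^{\xi_\nu}=-\sum_m\psi_m(y_m^\nu)<0. \tag{A4}$$
The inequality is strict because $x^{\xi_\nu}\notin H$ has no admissible splitting.

Since $\pi+c_m\in P$, the linear function $\pi$ is nonnegative on every $F(x_m)$, and hence near $x^*$ in $H$. By (A4), $\pi\cdot x^*\le0$. Therefore $\pi$ vanishes on $H$, and the left side of (A4) equals $\xi_\nu\pi(i)$. It follows that $\pi(i)<0$ and that the limit $(y_m)$ is admissible.

Type $i$ gets at most $\pi^\nu(i)$ from message $1$, so
$$\tau_\nu/\delta_\nu\ge\tau_\nu g(i)-\pi^\nu(i)\longrightarrow-\pi(i)>0 .$$
Thus $\tau_\nu>0$ eventually, and $\xi_\nu/\tau_\nu\to0$.

Finally, use Claim A.2 to compare $(y_m^\nu)$ with the splitting obtained from $(\hat y_m)$ by adding $\xi_\nu e_i$ to the first part:
$$\tau_\nu\,g\cdot y_1^\nu\ \ge\ \tau_\nu\,g\cdot y_1^\nu-\sum_m\psi_m(y_m^\nu)\ \ge\ \tau_\nu\gamma-O(\xi_\nu).$$
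Hence $g\cdot y_1\ge\gamma$. By (A1), the losses converge to at least $\lambda'\cdot x^*+\bar t\gamma$, a contradiction. This proves (A3). By (A2) and (A3), the function $\xi\mapsto L(x^\xi)$ is discontinuous at $0$, so it is not concave on any open interval around $0$.

In both cases, homogeneity gives strictly positive $x',x''$ with $L(x')+L(x'')>L(x'+x'')$. Scale them so that $x'+x''$ is a probability vector. They describe the required prior and binary experiment. ∎

### A.4 Lemma 4.3 Proof

Since (I) fails, there are compound actions, and we may use $\beta$, $s_a$ and $Z$ from Appendix A.2. Suppose that the conclusion fails. An action wrong in $i$ alone is not optimal at a vertex $\beta+z$ with $z(i)>0$. We therefore have the following property.

$(*)$ *If an extreme point $z$ of $Z$ has $z(i),z(j)>0$ with $i\ne j$, then some action $a$ that is wrong exactly in $\{i,j\}$ has $s_a\cdot z=1$.*

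If the extreme points of $Z$ are of the form $t_\theta e_\theta$, $\theta\in S$, then
$$Z=\Big\{z\ge0:\sum_{\theta\in S}z(\theta)/t_\theta\ge1\Big\}.$$
There would then be just one compound action. So some extreme point has two positive coordinates, and by $(*)$ some action is wrong in exactly two states.

Let $j$ be any state in which such an action is wrong. Among the actions wrong in $j$ and exactly one other state, choose $a$ with the least $s_a(j)$, and call its other state $i$. The face $Z\cap\{z(i)=0\}$ is nonempty, because no compound action is wrong in $i$ alone. Take an extreme point $z$ of this face, so that $s_a(j)z(j)\ge1$.

If $z(l)>0$ for some $l\ne j$, then $(*)$ supplies an action $b$, wrong exactly in $\{j,l\}$, with
$$1=s_b\cdot z>s_a(j)z(j)\ge1,$$
which is absurd. So $z$ is a multiple of $e_j$, and every compound action is wrong in $j$.

Now fix an action wrong in exactly two states $i,j$. By the preceding argument, every compound action is wrong in both. Hence $\{i,j\}$ is the only pair that can occur in $(*)$. An extreme point with one positive coordinate must also lie in $\mathbb R^{\{i,j\}}$, in order to satisfy the fixed action's inequality.

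All extreme points of $Z$ thus lie in $\mathbb R^{\{i,j\}}$, and $Z$ is the product of a planar set with an orthant. Since each $s_a$ defines a facet, each is supported in $\{i,j\}$. This is (II), a contradiction. ∎

### A.5 Lemma 4.4 Proof

We first record a way of recognizing two-action problems.

**Claim A.3.** *Let $a$ and $b$ be wrong on disjoint nonempty sets $S_a$ and $S_b$. Suppose that $\ell\big(e_\eta/r_a(\eta)+e_\zeta/r_b(\zeta)\big)\ge1$ for all $\eta\in S_a$ and $\zeta\in S_b$. Then $a$ and $b$ are the only essential actions.*

*Proof.* Any $x\ge0$ dominates a nonnegative combination of these vectors with total weight $\min(r_a\cdot x,r_b\cdot x)$. Since $\ell$ is superadditive and nonnegative, $\ell(x)=\min(r_a\cdot x,r_b\cdot x)$. ∎

For the rest of this subsection, assume that (I) and (II) fail and that **no two-part splitting is both useful and fragile**. We show that there are exactly two essential actions.

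**Claim A.4.** *If $D(y)=\mathbb R^{\operatorname{supp}y}$ and $\ell(y)>0$, then $B(y)$ is a singleton.*

*Proof.* The actions in $B(y)$ agree on $T=\operatorname{supp}y$, and all are wrong in some common $\theta\in T$. Suppose that there are several. None of them minimizes $r_a\cdot d$ over $B(y)$ for every $d\ge0$ with support $\Theta\setminus T$, since it would then weakly dominate the others.

By connectedness, two of them, $a$ and $a'$, tie for the minimum at some such $d$. For small $\varepsilon>0$,
$$\{a,a'\}\subseteq B(y+\varepsilon d)\subseteq B(y).$$
The pair $(y+\varepsilon d,e_\theta)$ is useful and has full joint support. It is fragile, because both of its subspaces $D$ are orthogonal to $r_a-r_{a'}\ne0$. ∎

**Claim A.5.** *Suppose that $x(i)\ge0$ defines a facet of $C_b$.*

1. *If $b$ is wrong in $i$, then $x\in C_b$ implies $x-x(i)e_i\in C_b$.*
2. *If $b$ is optimal in $i$, then $b$ is optimal at every vertex $q$ with $q(i)>0$.*

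*Proof.* Let $f_l\ge0$ be the facet inequalities of $C_b$, and let $q\notin C_b$ be a vertex. We show that exactly one $f_l(q)$ is positive. At least one is, since $-q\notin C_b$.

For $x$ in the interior of $C_b$, put
$$s(x)=\min\{f_l(x)/f_l(q):f_l(q)>0\},\qquad z=x-s(x)q\in C_b.$$
The splitting $(z,s(x)q)$ is useful, because $B(x)=\{b\}$ and $b\notin B(q)$. It is therefore not fragile, and $\dim D(z)\ge n-1$. So $z$ lies on just one facet, and the minimizing index is unique.

By connectedness, this index is the same for all interior $x$. But every $l$ with $f_l(q)>0$ is the minimizer near the relative interior of its own facet. Hence there is only one such $l$.

For part 1, take $q=e_i$. All other facet forms are nonpositive at $e_i$, so lowering $x(i)$ to zero preserves every inequality.

For part 2, suppose that $q(i)>0$ and $q\notin C_b$. All other facet forms are nonpositive at $q$ and nonnegative at $e_i$. Hence $q(i)e_i-q\in C_b\subseteq\mathbb R^\Theta_+$. This forces $q=q(i)e_i\in C_b$, a contradiction. ∎

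Take $p,i,j$ from Lemma 4.3, and put $J=\Theta\setminus\{i,j\}$. Suppose that $y(i),y(j)>0$ and $D(y)\subseteq\mathbb Rp+\mathbb R^J$. For every $z\in\mathbb R^J_+$, the space $D(y)+D(z)$ omits $e_i$, so $(y,z)$ is fragile. Therefore
$$B(y)\cap B(z)\ne\emptyset. \tag{A5}$$

Apply (A5) to $y=p$ and any $z$ with support $J$. A common optimal action is wrong somewhere in $J$, so $\ell(z)>0$. The points $z$ with $D(z)=\mathbb R^J$ are dense in $\mathbb R^J_+$, and by Claim A.4 each has a unique optimal action. Let $\mathcal B$ be the set of these actions. It has the following properties:

* $\ell(x)=\min_{b\in\mathcal B}r_b\cdot x$ on $\mathbb R^J_+$, by density;
* $|\mathcal B|\ge2$, since $\ell$ vanishes at unit vectors but not throughout $\mathbb R^J_+$;
* $\mathcal B\subseteq B(p)$, by (A5);
* for $b\in\mathcal B$, both $x(i)\ge0$ and $x(j)\ge0$ define facets of $C_b$, since $C_b$ coincides with the orthant near the corresponding $z$.

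**Step 1: at most one member of $\mathcal B$ is wrong in $i$, and likewise for $j$.** Let $b\in\mathcal B$ be wrong in $i$, and put $y=p-\frac12p(i)e_i$. By Claim A.5(1), $b$ is optimal on the segment from $p$ to $p-p(i)e_i$. Thus $e_i\in D(y)$, and every action in $B(y)$ is wrong in $i$.

The pair $(y,e_i)$ is then useful, so $D(y)=\mathbb R^{\operatorname{supp}y}$. Claim A.4 gives $B(y)=\{b\}$. Since $y$ does not depend on $b$, there is at most one such $b$.

**Step 2: every member of $\mathcal B$ is wrong in $i$ or in $j$.** Suppose that $b\in\mathcal B$ is optimal in both. Since $p$ is a vertex with at least two positive coordinates, there is another action $a\in B(p)$. Apply (G3) with $S=(r_a-r_b)^\perp$ to obtain a vertex $q\in C_a\setminus C_b$ with $D(p+q)=\mathbb Rp+\mathbb Rq$.

By Claim A.5(2), $q\in\mathbb R^J$. Now (A5), with $y=p+q$ and $B(z)=\{b\}$, says that $b$ is optimal at $p+q$. But $a$ is strictly better there.

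Steps 1 and 2 show that $\mathcal B=\{a,b\}$, where $a$ is wrong in $i$ but not $j$, and $b$ is wrong in $j$ but not $i$. By the first two properties of $\mathcal B$, the sets $S_a$ and $S_b$ on which they are wrong are disjoint. Both sets meet $J$, since $\ell$ does not vanish throughout $\mathbb R^J_+$.

Rescaling coordinates affects none of the notions above, so assume that $r_a$ and $r_b$ are the indicators of $S_a$ and $S_b$. Fix any $i'\in S_a\cap J$ and $j'\in S_b\cap J$. Then $p'=e_{i'}+e_{j'}$ is a vertex with $\ell(p')=1$. Claim A.5(2), applied to $b$, gives
$$r_a\cdot q=r_b\cdot q\qquad\text{for every vertex }q\in C_a\text{ with }q(i)>0. \tag{A6}$$

**Step 3: $\ell(e_i+e_j)\ge1$.** By Claim A.4, $a$ is uniquely optimal at $e_{i'}+2e_{j'}$. It is therefore optimal at $e_{i'}+2e_{j'}+\varepsilon e_i$ for small $\varepsilon>0$. By (G2), $C_a$ contains a vertex $q\in\mathbb R^{\{i,i',j'\}}$ with $q(i)>0$. By (A6), we may scale it so that
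$$q=p'+t(e_i-e_{i'}),\qquad t>0,\qquad\ell(q)=1.$$

The pair $(p',e_i+e_j)$ is fragile, so some action $a'$ is optimal at both parts. From $r_{a'}\cdot q\ge1=r_{a'}\cdot p'$ we get $r_{a'}(i)\ge r_{a'}(i')$. Symmetrically, $r_{a'}(j)\ge r_{a'}(j')$. Hence $\ell(e_i+e_j)\ge r_{a'}\cdot p'=1$.

**Step 4: $\ell(e_i+e_{j'})=\ell(e_{i'}+e_j)=1$.** For $d\in\mathbb R_+^{\{i,j\}}$, put
$$\varphi(d)=\min\{r_{a'}\cdot d:a'\in B(e_{j'})\}.$$
Suppose that $\varphi$ has a kink at some $d$ with $d(i),d(j)>0$. For small $\varepsilon>0$, the point $y=e_{j'}+\varepsilon d$ has $B(y)\subseteq B(e_{j'})$ and $\dim D(y)\le2$. The pair $(y,e_{i'})$ is then fragile. It is also useful, since no action is optimal in both $i'$ and $j'$.

So $\varphi$ is linear. Since $\varphi\ge\ell$ and $\varphi(e_j)=r_a(j)=0$, Step 3 gives $\varphi(e_i)\ge1=r_a(i)$. Thus $a$ is optimal at $e_{j'}+\varepsilon e_i$ for small $\varepsilon>0$. By (G2) and (A6), it is optimal at $e_i+e_{j'}$. This proves $\ell(e_i+e_{j'})=1$, and the other equality is symmetric.

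As $i'$ and $j'$ were arbitrary, we have covered every pair in $S_a\times S_b$. By Claim A.3, $a$ and $b$ are the only essential actions. ∎

### A.6 Lemma 4.5 Proof

Let $b_\theta$ be the optimal action in state $\theta$. When $b_i\ne b_j$, let $p_{ij}$ be the last point on the segment from $e_i$ to $e_j$ at which $b_i$ is optimal. It is a vertex with support $\{i,j\}$.

**Claim A.6.** *There are distinct states $i,j,\theta$ with $b_i\ne b_j$ and $b_\theta\notin B(p_{ij})$.*

*Proof.* Suppose not. If $b_i,b_j,b_\theta$ were distinct, the segments $[e_\theta,p_{ij}]$ and $[e_i,p_{j\theta}]$ would cross at a point where each of $b_\theta$ and $b_i$ is the only optimal action. So the actions $b_\theta$ take at most two values. They take exactly two, $a$ and $b$, since there is more than one essential action.

Let $b_i=a$ and $b_j=b$. Using any third state, we see that $a$ and $b$ are both optimal at $p_{ij}$ or both optimal at $p_{ji}$. Claim A.3 now shows that there are only two essential actions, a contradiction. ∎

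Take such states, and write $p=p_{ij}$, $b=b_\theta$ and $\kappa=r_b\cdot p-\ell(p)>0$. Choose $c\in P$ with $F_c=\mathbb R_+p$. Define the cheap talk sender by
$$u_S(a,\eta)=\begin{cases}\mathbf 1_{\{a\ne b\}}\big(r_a(\eta)-c(\eta)\big),&\eta\in\{i,j\},\\[2pt] \mathbf 1_{\{a=b\}},&\eta\notin\{i,j\}.\end{cases}$$

Consider any equilibrium at a strictly positive $x$ near $e_\theta$. Some part carries at least $1/k$ of the mass of $\theta$, and its message is answered by $b$ for sure. Types outside $\{i,j\}$ therefore use only messages answered by $b$ for sure.

Any other nonzero part $y_m$ is supported in $\{i,j\}$. Its senders can secure zero, so their total payoff satisfies
$$\big(1-\rho_m(b)\big)\big(\ell(y_m)-c\cdot y_m\big)\ge0 .$$
Thus $y_m\in F_c=\mathbb R_+p$. If these parts sum to $sp$, the loss is $r_b\cdot x-\kappa s$, where
$$s\le\bar s:=\min\{x(i)/p(i),\,x(j)/p(j)\}.$$

The bound is attained. Assign $\bar sp$ to message $1$ and $x-\bar sp$ to message $2$. Answer message $1$ with any $\rho$ satisfying $r_\rho\le c$, and answer all other messages with $b$. By (G4), $\rho$ is optimal at $p$, so it puts no weight on $b$, and $r_\rho=c$ on $\{i,j\}$.

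Types $i$ and $j$ are then indifferent among all messages, and every other type gets his favorite action. Finally, $b$ is optimal at $x-\bar sp$, which is close to $e_\theta$. This is an equilibrium, and so $L(x)=r_b\cdot x-\kappa\bar s$. ∎
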